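# What Exactly Time Tells: Necessary and Sufficient Conditions for Recovering Preferences from Response Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alós-Ferrer, Fehr and Netzer showed that response times can reveal preferences when mean-zero utility noise has unknown shape. In their model, response time is an unknown decreasing function of the realized absolute utility difference, common to all choice problems. Their condition is sufficient and is checked one pair at a time. This paper gives the exact condition in the same model, for the distributions of choices and response times on any finite set of binary problems. A preference for $x$ over $y$ is revealed if and only if their inequality holds in the aggregate along some flow from $x$ to $y$. A companion condition characterizes rationalizability. The criterion can reveal a full ranking when the pairwise condition fails on every pair. It also recovers cardinal utility from rich data. Suppose that realized utility is uniformly smooth on a compact convex domain and uniformly increasing along one segment, and that responses depend symmetrically and monotonically on realized utility differences. If the options are $\varepsilon$-dense and all pairs within distance $\sqrt\varepsilon$ are observed, every rationalizing model has the true mean utility, up to location, scale and an error of order $\sqrt\varepsilon$. Under these hypotheses the order cannot be improved.

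## 1 Introduction

Welfare analysis needs preferences, and choices are the main evidence about them. When choices are noisy, that evidence is hard to read. An option may be chosen most of the time and still have the lower average utility, because it wins narrowly and loses badly. Choice frequencies cannot exclude this possibility unless the analyst restricts the noise.

Alós-Ferrer, Fehr and Netzer (2018, 2021), henceforth AFN, showed that response times can take the place of such restrictions. They add to the random utility model a *chronometric function*, under which larger absolute utility differences produce faster decisions. Let $\Delta(x,y)(t)$ be the probability that $x$ is chosen over $y$ by time $t$, minus the probability that $y$ is chosen over $x$ by time $t$. I call this the *lead* of $x$ over $y$. AFN's Theorem 1 says that a lead which is never negative reveals a preference.

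Their theorem is silent when a lead changes sign. This happens whenever the less popular option has the higher mean utility, which is the very situation that makes choice frequencies unreliable. AFN also leave open which data sets their model can rationalize.

In this paper I determine exactly which data are rationalizable and which preferences they reveal. The starting point is that mean utility differences sum to zero around every cycle of options. Each observed cycle therefore restricts the chronometric function, and the restriction carries over to every other pair.

To see the form of the answer, send one unit of flow from $x$ to $y$ through the graph of observed problems. The flow may split, and it may go around cycles. If $a(z,z')$ is the amount sent from $z$ to $z'$, consider the condition
$$\sum_{(z,z')}a(z,z')\,\Delta(z,z')(t)\ge 0\qquad\text{for all }t>0.$$
Theorem 1 states that rationalizable data reveal a preference for $x$ over $y$ if and only if some such flow satisfies this condition. AFN's criterion is the case in which the whole unit travels directly from $x$ to $y$. The theorem also characterizes strict preferences, all linear comparisons of utilities, and rationalizability. In an example with three options, every lead changes sign, yet a complete strict ranking is revealed. It is the reverse of the ranking by choice frequencies.

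I then ask how much is revealed by data from familiar models. AFN show that their criterion orders every observed pair when noise is symmetric. Theorem 2 covers skewed and correlated utility, and gives a cardinal conclusion. It assumes that realized utility is uniformly smooth on a compact convex domain, that it rises at a rate bounded away from zero along one segment, and that responses depend on realized utility differences through a common symmetric and monotone rule. If the options are $\varepsilon$-dense and pairs within distance $\sqrt\varepsilon$ are observed, every rationalizing utility function is, after normalization, within $O(\sqrt\varepsilon)$ of the true mean utility. These are assumptions on the true process, and the analyst need not know that they hold. The result applies to the random risk aversion example with which AFN motivate their work. There their criterion cannot establish the correct preference however many lotteries are added, while the flow criterion does so on every sufficiently rich design.

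Section 2 sets up the model, and Section 3 proves the characterization. Section 4 studies data generated by behavioral models. Section 5 reviews related work, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Formal Setting and Definitions

The framework is AFN's, and references to their results use the numbering of the 2018 version. There is a finite set $X$ of options and a non-empty set $D$ of observed ordered pairs of distinct options, with $(y,x)\in D$ whenever $(x,y)\in D$.

**Definition 1.** A *stochastic choice function with response times* (SCF-RT) specifies, for each $(x,y)\in D$, a probability $p(x,y)=1-p(y,x)$ and an absolutely continuous cdf $F(x,y)$ on $(0,\infty)$.

Here $p(x,y)$ is the probability that $x$ is chosen over $y$, and $F(x,y)$ is the distribution of response time given that choice.

**Definition 2.** A *random utility model with a chronometric function* (RUM-CF) is a triple $(u,g,r)$. The utility function is $u:X\to\mathbb R$. For $x\neq y$, the realized utility difference has a density $g(x,y)$, with cdf $G(x,y)$ and finite mean, such that

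- (RUM.1) the mean of $g(x,y)$ is $u(x)-u(y)$;
- (RUM.2) $g(x,y)(v)=g(y,x)(-v)$.

The chronometric function $r:(0,\infty)\to[0,\infty)$ is continuous and strictly decreasing where positive, with $r(0+)=\infty$ and $r(\infty)=0$.

A realized difference $v$ leads to the choice of $x$ if $v>0$ and of $y$ if $v<0$, at time $r(|v|)$.

**Definition 3.** A RUM-CF *rationalizes* an SCF-RT if
$$1-G(x,y)\big(r^{-1}(t)\big)=p(x,y)F(x,y)(t)\qquad\text{for all }t>0,\ (x,y)\in D.\tag{1}$$
A rationalizable SCF-RT *reveals a preference* for $x$ over $y$ if $u(x)\ge u(y)$ in every rationalizing RUM-CF. It reveals a *strict preference* if $u(x)>u(y)$ in every such model.

AFN require in addition that choice probabilities and response time densities be strictly positive, and that each $g(x,y)$ have connected support. For their data, (1) forces connected supports on observed pairs, and on unobserved pairs one can always use normal densities. The results of Section 3 therefore hold unchanged under their definitions.

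Formally, the lead of $x$ over $y$ is
$$\Delta(x,y)(t)=p(x,y)F(x,y)(t)-p(y,x)F(y,x)(t).$$
It is continuous and bounded, and $\Delta(y,x)=-\Delta(x,y)$. AFN's condition of $q$-first-order stochastic dominance, with $q=p(x,y)/p(y,x)$, says that $\Delta(x,y)\geq0$.

## 3 Revealed Preference

### 3.1 The Identified Set

The first step is to express utility differences as weighted integrals of leads, with the same weight for all pairs.

**Lemma 1.** *Let $(u,g,r)$ rationalize an SCF-RT, and let $\mu$ be the measure on $(0,\infty)$ with $\mu((t,\infty))=r^{-1}(t)$. Then $\mu$ is positive on every non-empty open interval. For each $(x,y)\in D$, the function $p(x,y)F(x,y)$ is $\mu$-integrable, and*
$$u(x)-u(y)=\int\Delta(x,y)\,d\mu.\tag{2}$$

Let $E\subset D$ contain one orientation of each observed problem. Collect the leads in a vector $\Delta(t)\in\mathbb R^E$, and write $v_u=(u(x)-u(y))_{(x,y)\in E}$. Let $K$ be the cone of all finite non-negative combinations of the vectors $\Delta(t)$, $t>0$. Its interior relative to its linear span is denoted by $\operatorname{ri}K$.

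**Proposition 1.** *A function $u$ is the utility function of some rationalizing RUM-CF if and only if $v_u\in\operatorname{ri}K$.*

### 3.2 The Exact Criterion

A *flow* is a vector $a\in\mathbb R^E$, where a negative entry means that the pair is traversed backwards. Its *balance* at $z$ is the net outflow
$$b_a(z)=\sum_{y:(z,y)\in E}a(z,y)-\sum_{x:(x,z)\in E}a(x,z).$$
A *circulation* is a flow with $b_a=0$. A *unit flow from $x$ to $y$* is a flow with $b_a=\mathbf 1_x-\mathbf 1_y$.

**Definition 4.** The *lead* of a flow $a$ is $\Delta_a(t)=a\cdot\Delta(t)$. The flow is *dominant* if $\Delta_a(t)\ge0$ for all $t$. It is *strictly dominant* if, in addition, $\Delta_a(t)>0$ for some $t$.

**Theorem 1.** *Consider any SCF-RT.*

*(a) It is rationalizable if and only if no circulation is strictly dominant.*

*(b) Suppose it is rationalizable. It reveals a preference for $x$ over $y$ if and only if some unit flow from $x$ to $y$ is dominant. It reveals a strict preference if and only if some such flow is strictly dominant.*

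*(c) Suppose it is rationalizable, and let $m:X\to\mathbb R$. Every rationalizing RUM-CF satisfies $\sum_z m(z)u(z)\ge0$ (respectively, $>0$) if and only if some flow with balance $m$ is dominant (respectively, strictly dominant).*

*Proof.* I use the following separation theorem (Rockafellar, 1970, Theorem 20.2). If a non-empty polyhedron $P$ is disjoint from the relative interior of a non-empty convex set $K$, then some hyperplane separates them and does not contain $K$. For the present cone it gives:

> (∗) If a polyhedron $P$ meets $\operatorname{span}K$ but not $\operatorname{ri}K$, then some strictly dominant flow $a$ satisfies $a\cdot v\le0$ for all $v\in P$.

Indeed, write the separation as $a\cdot k\ge\gamma\ge a\cdot v$ for $k\in K$ and $v\in P$. Since $K$ is a cone containing zero, $\gamma\le0$ and $a$ is dominant. If $a$ vanished on $K$, a point of $P\cap\operatorname{span}K$ would force $\gamma=0$, and the hyperplane would contain $K$. This proves (∗).

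Next, $a\cdot v_u=b_a\cdot u$ for all $a$ and $u$. Thus $a\mapsto b_a$ is the transpose of $u\mapsto v_u$, and the circulations form the orthogonal complement of $L=\{v_u:u\in\mathbb R^X\}$. By Lemma 1, every rationalizing model satisfies
$$b_a\cdot u=\int\Delta_a\,d\mu.\tag{3}$$
The right side is non-negative if $a$ is dominant. It is positive if $a$ is strictly dominant, because $\Delta_a$ is continuous and $\mu$ is positive on open intervals. This proves "only if" in (a) and "if" in (c).

If the data are not rationalizable, then $L\cap\operatorname{ri}K=\emptyset$ by Proposition 1. By (∗), some strictly dominant flow is non-positive on the subspace $L$. It then vanishes on $L$, so it is a circulation. This completes (a).

For "only if" in (c), suppose that $m\cdot u\ge0$ in every rationalizing model. By Proposition 1, any element of the kernel of $u\mapsto v_u$ can be added to a rationalizing utility function. Hence $m$ is orthogonal to that kernel, so $m=b_{a_0}$ for some flow $a_0$. Then $a_0\cdot v\ge0$ on the non-empty set $N=L\cap\operatorname{ri}K$. There are two cases.

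*Case 1: $a_0\cdot v>0$ for all $v\in N$.* This is the case in which $m\cdot u>0$ in every rationalizing model. Apply (∗) to $P=\{v\in L:a_0\cdot v\le0\}$. By Farkas' lemma, the resulting strictly dominant flow has the form $a=\rho a_0+c$, with $\rho\ge0$ and $c\in L^\perp$. Part (a) excludes $\rho=0$. So $a/\rho$ is strictly dominant and has balance $m$.

*Case 2: $a_0\cdot v=0$ for some $v\in N$.* The set $N$ is open in the subspace $L\cap\operatorname{span}K$. A linear function with a local minimum on a subspace vanishes on it, so
$$a_0\in(L\cap\operatorname{span}K)^\perp=L^\perp+(\operatorname{span}K)^\perp.$$
Write $a_0=c+a$ accordingly. The flow $a$ has balance $m$ and lead zero, so it is dominant.

This proves (c). Part (b) is the case $m=\mathbf 1_x-\mathbf 1_y$. ∎

Equation (3) explains the role of cycles. The lead of a circulation integrates to zero under every chronometric function that fits the data. Any multiple of it can therefore be added to the lead of $x$ over $y$ without changing the implied utility difference. If this removes the negative values, a preference is revealed. The theorem says that no other argument can reveal more.

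AFN's Theorem 1 follows by using a single pair, and its transitive extension by using a path on which every lead is non-negative. On a graph without cycles, the only circulation is zero, which gives the following.

**Corollary 1.** *If the undirected graph of observed problems has no cycle, every SCF-RT is rationalizable. A preference for $x$ over $y\ne x$ is then revealed if and only if there is a path from $x$ to $y$ and the sum of the leads along it is never negative.*

So AFN's condition is necessary for an observed pair when there are no cycles. One cycle is enough to change this.

**Example 1.** Observe all pairs from $\{x,y,z\}$. With $\tau=1-e^{-t}$, let
$$\Delta(x,y)=\Delta(y,z)=\frac{\tau(2-3\tau)}{20},\qquad \Delta(x,z)=\frac{\tau(5-8\tau)}{20},$$
and define the data on each ordered pair by $pF=(\tau+\Delta)/2$. All response time densities are strictly positive, because $|d\Delta/d\tau|<1$. The choice probabilities are $p(x,y)=p(y,z)=0.475$ and $p(x,z)=0.425$. They satisfy strong stochastic transitivity and rank $z$ above $y$ above $x$.

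Every lead changes sign, as does the sum of leads along every simple path. In particular, AFN's condition holds for no pair.

The circulations are the multiples of $x\to y\to z\to x$, whose lead $\tau(2\tau-1)/20$ changes sign. Hence the data are rationalizable. The unit flow $x\to y\to z\to x\to y$ has lead
$$2\Delta(x,y)+\Delta(y,z)-\Delta(x,z)=\frac{\tau(1-\tau)}{20}>0.$$
The unit flow $y\to z\to x\to y\to z$ has the same lead. Thus $u(x)>u(y)>u(z)$ is revealed, against the choice frequencies on all three pairs.

The gain over the pairwise criterion comes from two parts of AFN's model: the cardinal restriction (RUM.1), and the use of one function $r$ for all pairs. If $r$ could vary freely across pairs, Proposition 1 applied pair by pair would restrict only the signs of utility differences, and only where the lead does not change sign.

## 4 Behavioral Models from Economics and Psychology

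I now take a data-generating process as given and ask what its data reveal. The competing explanations continue to range over all RUM-CFs.

### 4.1 Smooth Processes

Let $X$ be a subset of a compact convex set $\Omega\subset\mathbb R^d$ of diameter at most one. On each trial a random utility function $U$ on $\Omega$ is drawn. It is jointly measurable, has the same law for all problems, and has finite mean $u=\mathbb E U$. I call the process *smooth* if the following conditions hold.

- **(S1)** Every realization of $U$ is continuously differentiable, with $|\nabla U|\le1$ and $|\nabla U(\omega)-\nabla U(\omega')|\le|\omega-\omega'|$.
- **(S2)** There are $\omega^-,\omega^+\in\Omega$ and $\kappa>0$ such that every realization satisfies $(\omega^+-\omega^-)\cdot\nabla U\ge\kappa$ on the segment between these points.
- **(S3)** Choice and response time depend on the pair and on $U$ only through $s=U(x)-U(y)$. The lead of $x$ over $y$ at time $t$ conditional on $s$, written $k_t(s)$, is odd and non-decreasing in $s\in\mathbb R$. For each $s>0$ it is positive for some $t$.

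Any finite bounds on the diameter and in (S1) can be reduced to one by a change of units. With these units, $\kappa\le1$. Condition (S2) holds, for example, if one attribute is money and its marginal utility is bounded away from zero. No symmetry or independence is required of $U$.

**Theorem 2.** *Let an SCF-RT be generated by a smooth process, and let $0<\sqrt\varepsilon\le\kappa/40$. Suppose that every point of $\Omega$ is within distance $\varepsilon$ of $X$, and that $D$ contains all pairs of options at distance at most $\sqrt\varepsilon$. Then for every RUM-CF $(u',g',r')$ that rationalizes the data there is $c>0$ such that*
$$\Big|c\,\big(u'(x)-u'(y)\big)-\big(u(x)-u(y)\big)\Big|\le\frac{640\sqrt\varepsilon}{\kappa^2}\qquad\text{for all }x,y\in X.$$
*In particular, if the data are rationalizable and $u(x)-u(y)>640\sqrt\varepsilon/\kappa^2$, then some unit flow from $x$ to $y$ is strictly dominant.*

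*Proof.* Put $A=2/\kappa$, $\lambda=\kappa\sqrt\varepsilon/8$ and $\delta=3\varepsilon$. The assumptions give $5\varepsilon\le\lambda\le\sqrt\varepsilon/8$.

*Step 1: a functional equation.* Let $\mu$ be the measure of Lemma 1 for $r'$, and define
$$\psi(s)=\int k_t(s)\,d\mu(t)\in[-\infty,\infty].$$
The integrand has the sign of $s$, so $\psi$ is well defined, odd and non-decreasing. For $s>0$, the right-continuous function $t\mapsto k_t(s)$ is positive on some interval, so $\psi(s)>0$.

The quantity $|k_t(s)|$ is at most the conditional probability of a response by time $t$. On an observed pair, the unconditional probability is $\mu$-integrable by Lemma 1. Fubini's theorem and (2) therefore give
$$u'(x)-u'(y)=\mathbb E\,\psi\big(U(x)-U(y)\big)$$
for $(x,y)\in D$, and trivially for $x=y$.

Let $\pi(\omega)$ be a nearest option to $\omega$, with ties broken in a fixed order, and put $w=u'\circ\pi$. If $|\omega'-\omega|\le\sqrt\varepsilon/2$, then $|\pi(\omega')-\pi(\omega)|\le\sqrt\varepsilon$. Since $U$ is 1-Lipschitz, such points satisfy
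$$\mathbb E\,\psi\big(U(\omega')-U(\omega)-2\varepsilon\big)\le w(\omega')-w(\omega)\le\mathbb E\,\psi\big(U(\omega')-U(\omega)+2\varepsilon\big).\tag{4}$$

*Step 2: a bound on $\psi$.* Fix $0<s\le\lambda+\delta$ and let $n=\lfloor\kappa/(s+2\varepsilon)\rfloor$. Since $s+2\varepsilon\le2\lambda$,
$$n\ge\frac{\kappa}{2(s+2\varepsilon)}\ge\frac2{\sqrt\varepsilon}.$$
Divide the segment in (S2) into $n$ equal parts. Each has length at most $\sqrt\varepsilon/2$, and $U$ rises by at least $\kappa/n\ge s+2\varepsilon$ on each. Summing (4) gives
$$w(\omega^+)-w(\omega^-)\ge n\psi(s)>0.$$
Divide $u'$, $w$ and $\psi$ by the left side, so that from now on it equals one. Then
$$|\psi(s)|\le A(|s|+2\varepsilon)\le2A\lambda\qquad\text{for }|s|\le\lambda+\delta.\tag{5}$$
All later arguments of $\psi$ lie in this range. By (4) and (5),
$$|w(\omega')-w(\omega)|\le2A\lambda\qquad\text{whenever }|\omega'-\omega|\le\lambda.\tag{6}$$

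*Step 3: averaging along a segment.* Let $\gamma:[0,1]\to\Omega$ be affine, and put $W=w(\gamma(1))-w(\gamma(0))$. By (S1), the derivative $\zeta$ of $U\circ\gamma$ is 1-Lipschitz and satisfies $|\zeta|\le1$. Let $Z$ be the value of $\zeta$ at an independent uniform point of $[0,1]$. Then
$$|Z|\le1,\qquad\mathbb EZ=u(\gamma(1))-u(\gamma(0)).$$

For $0\le h\le\lambda$ and $0\le\sigma\le1-h$, the increment $U(\gamma(\sigma+h))-U(\gamma(\sigma))$ is within $h^2/2\le\varepsilon$ of $h\zeta(\sigma)$. So (4) gives
$$\mathbb E\,\psi(h\zeta(\sigma)-\delta)\le w(\gamma(\sigma+h))-w(\gamma(\sigma))\le\mathbb E\,\psi(h\zeta(\sigma)+\delta).$$
Integrate over $\sigma\in[0,1-h]$. The middle term becomes $\int_{1-h}^1w\circ\gamma-\int_0^hw\circ\gamma$, which by (6) is within $4A\lambda^2$ of $hW$. By (5), extending the outer integrals to $[0,1]$ changes each by at most $2A\lambda^2$. Since $6\lambda^2\le\varepsilon$,
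$$\mathbb E\,\psi(hZ-\delta)-A\varepsilon\le hW\le\mathbb E\,\psi(hZ+\delta)+A\varepsilon.\tag{7}$$
Because $\psi$ is odd, (7) also holds for $-\lambda\le h<0$.

*Step 4: comparing two segments.* Let $Z,W$ belong to the segment from $y$ to $x$, so that $W=u'(x)-u'(y)$. Let $Z_0,W_0$ belong to the segment from $\omega^-$ to $\omega^+$, so that $W_0=1$. Put $c=\mathbb EZ_0\ge\kappa$.

Only the laws of $Z$ and $Z_0$ enter (7), so take them to be independent. Let $\Lambda$ be uniform on $[0,\lambda]$ and independent of both. Apply (7) to the first segment with $h=\Lambda Z_0$ and to the second with $h=\Lambda Z$, and take expectations. Both $\frac\lambda2cW$ and $\frac\lambda2\mathbb EZ$ then lie between
$$\mathbb E\,\psi(\Lambda ZZ_0-\delta)-A\varepsilon\qquad\text{and}\qquad\mathbb E\,\psi(\Lambda ZZ_0+\delta)+A\varepsilon.$$
Hence
$$\frac\lambda2\,|cW-\mathbb EZ|\le\mathbb E\big[\psi(\Lambda ZZ_0+\delta)-\psi(\Lambda ZZ_0-\delta)\big]+2A\varepsilon.\tag{8}$$

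Condition on $ZZ_0$ and put $\ell=\lambda|ZZ_0|\le\lambda$. If $\ell<\delta$, the bracket is at most $2A(2\delta+2\varepsilon)=16A\varepsilon$ by (5). If $\ell\ge\delta$, oddness of $\psi$ shows that its conditional expectation is
$$\frac1\ell\int_0^\ell\big[\psi(s+\delta)-\psi(s-\delta)\big]\,ds=\frac1\ell\int_{\ell-\delta}^{\ell+\delta}\psi(s)\,ds\le\frac{2\delta}{\ell}A(\ell+5\varepsilon)\le18A\varepsilon.$$
The right side of (8) is therefore at most $20A\varepsilon$, and
$$|cW-\mathbb EZ|\le\frac{40A\varepsilon}{\lambda}=\frac{640\sqrt\varepsilon}{\kappa^2}.$$
Neither $c$ nor the normalization in Step 2 depends on $x,y$, so this is the claimed bound. The last assertion follows from Theorem 1(b). ∎

The idea is easiest to see with the error terms omitted. A rival model distorts utility differences by some function $\psi$. Since its mean differences must add up along a segment, $\mathbb E\,\psi(hZ)$ equals $hW$. Now use the random slope on one segment as the step length on another. The order of the two segments does not matter, so $W\,\mathbb EZ_0=W_0\,\mathbb EZ$. This determines ratios of utility differences without determining $\psi$.

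The bound does not depend on the dimension or on the response rule, and it covers pairs that are never observed. The constant is not optimized, but the exponent cannot be raised.

**Proposition 2.** *For $\kappa=1/4$ and arbitrarily small $\varepsilon$, there are rationalizable data that satisfy the hypotheses of Theorem 2, and options with $u(x)-u(y)=\sqrt\varepsilon/32$ between which no preference is revealed.*

### 4.2 Random Parameter Models

Suppose the realized difference is $V=U(x)-U(y)+\eta$, and the response time is $r(|V|)$ for an everywhere positive chronometric function $r$. The error $\eta$ is integrable, symmetric about zero and independent of $U$, with the same law for all pairs. Assume that $V$ has a density on observed pairs. The case $\eta=0$ gives random parameter models, and logistic $\eta$ gives mixed logit.

These data are rationalizable by construction. The conditional lead is odd, and for $s\ge0$ it equals
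$$k_t(s)=\Pr\big[r^{-1}(t)-s\le\eta<r^{-1}(t)+s\big].$$
This is non-decreasing in $s$. For $s>0$ it is positive for some $t$, because countably many of these intervals cover $[0,\infty)$. Thus (S3) holds, and Theorem 2 applies whenever $U$ satisfies (S1) and (S2).

**Example 2.** AFN's Example 1 considers expected utility with Bernoulli utility $z^\alpha$ and $\alpha$ uniform on $[0.4,1.4]$. Describe a lottery over the prizes $0,1,20$ by the probabilities $(\omega_1,\omega_2)$ of $1$ and $20$. Then $U(\omega)=\omega_1+20^\alpha\omega_2$ and $\eta=0$. Their options $x=(0,1/20)$ and $y=(1,0)$ have $u(x)\approx1.05>1=u(y)$, although $p(x,y)=0.4$. Add further lotteries, keeping the second coordinates distinct so that differences have densities.

AFN's criterion never establishes the preference for $x$, even with transitive closure. A non-negative lead requires a choice probability of at least $1/2$, and hence weakly higher utility at the median parameter $\alpha=0.9$. The same is then true along any chain. But at $\alpha=0.9$ the utility of $x$ is about $0.74<1$.

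By contrast, (S1) holds after a change of units, and (S2) holds on the segment from $(0,0)$ to $(1,0)$. By Theorem 2, a flow reveals the strict preference for $x$ once the lotteries are sufficiently dense and nearby pairs are observed.

The example also shows that (S2) cannot simply be omitted. Restrict the options to mixtures of $x$ and $y$. Every realized difference is then a fixed multiple of $Z=20^{\alpha-1}-1$. The continuous function $\beta\mapsto\mathbb E[\operatorname{sgn}(Z)|Z|^\beta]$ is negative at $0$ and positive at $1$, so it vanishes at some $\beta\in(0,1)$. Replace each difference $V$ by $\operatorname{sgn}(V)|V|^\beta$, and $r(v)$ by $r(v^{1/\beta})$. This rationalizes the same data with a constant utility function, however many mixtures are observed.

### 4.3 Drift-Diffusion Models

In the drift-diffusion model (Ratcliff, 1978), a Brownian motion with drift starts at zero and runs until it reaches $B$ or $-B$. The boundary reached determines the choice, and the hitting time is the response time. AFN note that, with more than two options and a merely ordinal link from utility to drift, rationalizability is not guaranteed. With a linear link it holds, even when utility varies across trials.

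**Proposition 3.** *Let $U$ satisfy (S1). Suppose responses come from a drift-diffusion model with constant boundaries and drift $\theta(U(x)-U(y))$. Let $\theta>0$, the boundaries and the diffusion coefficient be common to all pairs. Then (S3) holds, and the data are rationalized by a RUM-CF with utility function $\mathbb EU$.*

Under (S2), Theorem 2 therefore applies to these data as well.

## 5 Relation to the Literature

### 5.1 Response Times

After AFN, the closest papers are Liu and Netzer (2023) and Benkert, Liu and Netzer (2026). The first uses response times to compare average happiness across groups. The second studies which properties of latent distributions can be detected, through their invariance under monotone transformations. It derives conditions for ranking means, and it has a general extension to restricted classes of distributions, including conditions for rationalizability. Signing a combination of means by a pointwise inequality between response time distributions is an idea from this work, and the sufficiency half of Theorem 1 rests on it.

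The restriction (RUM.1) across the pairs of a cycle is not invariant under monotone transformations. To my knowledge, its explicit solution in terms of flows is new, as is the recovery result in Theorem 2.

Alós-Ferrer, Fehr and Garagnani (2023) use cycles of pairwise revealed preferences to detect nontransitivity. Such a cycle, with one strict link, is a strictly dominant circulation. Theorem 1(a) gives the complete test of the RUM-CF, although a rejection concerns the whole model and need not indicate nontransitive preferences. Echenique and Saito (2017) characterize rationalizability when choices and response times are deterministic.

Echenique, Fallah, Huang and Jordan (2026) recover average utility in a heterogeneous population that is known to follow a drift-diffusion model. The unbiased response time weight in the proof of Proposition 3 is theirs. What is needed here in addition is that the weight is decreasing. Theorem 2 does not require the analyst to know the response model, but it needs a rich set of options.

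### 5.2 Methods

Proposition 1 adapts the classical description of moment cones (Karlin and Studden, 1966), and Theorem 1(a) is an alternative of the type due to Stiemke (1915). Step 4 in the proof of Theorem 2 is a multiplicative analogue of the cross-relation used in blind deconvolution (Xu, Liu, Tong and Kailath, 1995). Recovery of ordinal preferences from increasingly dense finite experiments is studied by Chambers, Echenique and Lambert (2021).

## 6 Conclusion

In AFN's model with unrestricted noise, dominant flows account for every revealed preference, and strictly dominant circulations account for every failure of rationalizability. For smooth processes with rationalizable data, dense designs determine cardinal mean utility up to a vanishing error, even when the more popular option is the worse one on average.

Three questions remain. The results take the distributions of choices and response times as known, so inference from finite samples needs separate treatment. Proposition 2 uses a design in which only nearby pairs are observed, and I do not know the best rate when all pairs are observed. Finally, Theorem 1(a) does not characterize rationalizability within the narrower symmetric and Fechnerian classes.

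## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

Let $\bar v=r^{-1}(0+)\in(0,\infty]$. The function $r$ is a decreasing homeomorphism from $(0,\bar v)$ onto $(0,\infty)$, and $\mu$ is the image of Lebesgue measure under it. So $\mu$ is positive on open intervals.

Letting $t\to0$ in (1) shows that the realized difference $V$ for $(x,y)$ has no mass above $\bar v$. Hence
$$\mathbb E\max(V,0)=\int_0^{\bar v}\big(1-G(x,y)(v)\big)\,dv=\int p(x,y)F(x,y)\,d\mu,$$
and this is finite. By (RUM.2), the same formula for $(y,x)$ gives $\mathbb E\max(-V,0)$. Subtracting and using (RUM.1) yields (2). ∎

### A.2 Proof of Proposition 1

First let $\mu$ be any measure that is positive on open intervals and makes $\Delta$ integrable. The vector $v=\int\Delta\,d\mu$ lies in $\operatorname{span}K$. If $v\notin\operatorname{ri}K$, statement (∗) with $P=\{v\}$ gives a strictly dominant flow with $\int\Delta_a\,d\mu\le0$, which is impossible. (The derivation of (∗) used only the separation theorem.) So $v\in\operatorname{ri}K$. Together with Lemma 1, this proves necessity.

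For sufficiency, let $M$ be the set of vectors $\int_0^\infty\Delta(t)\nu(t)\,dt$, where $\nu$ is continuous, strictly positive and integrable. This set is convex and closed under positive scaling, and it lies in $K$ by the previous paragraph. Concentrating $\nu$ near a point $t$ shows that its closure contains every $\Delta(t)$. So $M$ and $K$ have the same closure. Convex sets with the same closure have the same relative interior (Rockafellar, 1970, Theorem 6.3). Hence $\operatorname{ri}K\subseteq M$.

Given $v_u\in\operatorname{ri}K$, choose such a $\nu$ with $v_u=\int\Delta\nu$, and put $\varphi(t)=\int_t^\infty\nu$. Let $r$ be the inverse of $\varphi$ on $(0,\varphi(0))$, and zero from $\varphi(0)$ on. This is a chronometric function.

For $(x,y)\in D$, draw a choice and a time $T$ from the data. Set $V=\varphi(T)$ if $x$ is chosen and $V=-\varphi(T)$ otherwise. Since $\varphi$ is continuously differentiable with $\varphi'<0$, the variable $V$ has a density $g(x,y)$. Conditions (RUM.2) and (1) hold by construction. By Fubini's theorem, $\mathbb EV=\int\Delta(x,y)\nu=u(x)-u(y)$. For unobserved pairs, use normal densities with mean $u(x)-u(y)$ and variance one. ∎

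### A.3 Proof of Proposition 2

Let $n\ge160$ be a multiple of $16$. Put $\varepsilon=n^{-2}$, $\Omega=[0,1/2]^2$ and $X=\Omega\cap\varepsilon\mathbb Z^2$. Observe exactly the pairs at distance at most $1/n$. With $\theta=1/(4n)$ and $\theta'=\theta/4$, define
$$u(\omega)=\frac{\omega_1+\theta\omega_2}{2},\qquad u'(\omega)=\frac{\omega_1+\theta'\omega_2}{2}.$$
The deterministic function $U=u$ satisfies (S1). It satisfies (S2) with $\kappa=1/4$ on the segment from $(0,0)$ to $(1/2,0)$.

On an observed pair, the differences in $u$ and $u'$ are $\varepsilon(i+\theta j)/2$ and $\varepsilon(i+\theta'j)/2$, for integers with $|i|,|j|\le n$. Both families are strictly ordered by the lexicographic order on $(i,j)$, because $2n\theta<1$. So there is an odd, increasing, piecewise linear bijection $\chi$ of $\mathbb R$ that maps each number in the first family to its counterpart in the second. We may take $\chi$ to be affine near each of these finitely many points.

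Generate data as in Section 4.2, with $r(v)=1/v$ and $\eta$ uniform on a sufficiently small symmetric interval. Then $\mathbb E\chi(V)=u'(x)-u'(y)$ on every observed pair. The differences $\chi(V)$ and the chronometric function $r\circ\chi^{-1}$ generate the same data. So both $u$ and $u'$ belong to rationalizing models.

The points $x=(0,1/2)$ and $y=(\theta/4,0)$ lie in $X$, and
$$u(x)-u(y)=\frac\theta8=\frac{\sqrt\varepsilon}{32},\qquad u'(x)-u'(y)=-\frac\theta{16}<0.$$
Hence no preference between them is revealed. ∎

### A.4 Proof of Proposition 3

After rescaling space, time and $\theta$, the boundaries are $\pm1$, the diffusion coefficient is one, and the drift is $m=\theta s$. Let $f_C$ and $f_S$ be the densities of
$$C=\sum_{j\ge1}\frac{2e_j}{\pi^2(j-\frac12)^2},\qquad S=\sum_{j\ge1}\frac{2e_j}{\pi^2j^2},$$
where the $e_j$ are independent standard exponential variables. The following facts are classical (see Biane, Pitman and Yor, 2001). The variable $C$ has the law of the exit time at zero drift. The Laplace transforms are $\mathbb Ee^{-m^2C/2}=1/\cosh m$ and $\mathbb Ee^{-m^2S/2}=m/\sinh m$. For $t>0$,
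$$f_C(t)=\pi\sum_{j\ge1}(-1)^{j+1}\big(j-\tfrac12\big)e^{-\pi^2(j-1/2)^2t/2},\qquad f_S(t)=\pi^2\sum_{j\ge1}(-1)^{j+1}j^2e^{-\pi^2j^2t/2}.$$

By Girsanov's theorem, exit at $\pm1$ at time $t$ has density $\frac12e^{\pm m-m^2t/2}f_C(t)$. So $k_t$ is odd, and for $s>0$ it is positive for some $t$. Raising the drift raises every path. This enlarges the event of exit at $+1$ by time $t$ and shrinks the event of exit at $-1$ by time $t$. Hence $k_t$ is non-decreasing, and (S3) holds.

Both $f_C$ and $f_S$ are log-concave, because log-concavity survives convolution and weak limits. They are also analytic on $(0,\infty)$, and hence strictly positive there. An exponential variable is distributed as any exponential variable of smaller mean plus an independent non-negative variable. Applying this term by term, $C$ is distributed as $S+Y$, with $Y\ge0$ independent of $S$. Therefore
$$\frac{f_C(t)}{f_S(t)}=\mathbb E\,\frac{f_S(t-Y)}{f_S(t)},$$
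which is non-decreasing in $t$ by log-concavity of $f_S$.

Thus $\varphi=f_S/(\theta f_C)$ is positive, analytic and non-increasing, and the series show that $\varphi(\infty)=0$. It follows that $\varphi$ is strictly decreasing and that $\varphi'$ vanishes only at isolated points. Its inverse, extended by zero if necessary, is a chronometric function.

Define $V=\pm\varphi(T)$ as in A.2. It has a density and satisfies (RUM.2) and (1). The Laplace transform of $S$ gives
$$\mathbb E[V\mid s]=\frac{\sinh m}{\theta}\cdot\frac m{\sinh m}=s,\qquad\mathbb E\big[|V|\,\big|\,s\big]=\frac{m\coth m}{\theta},$$
with the limiting values at $m=0$. Since $s$ is bounded by (S1), $V$ is integrable with mean $\mathbb EU(x)-\mathbb EU(y)$. Completing the model on unobserved pairs as in A.2 gives the required RUM-CF. ∎
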